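# OPTIMAL WASSERSTEIN CERTIFICATES FOR COMBINATORIAL OPTIMIZATION SOLVERS: A CLOSED FORM AND SHARP FOLD COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing certifies a black-box combinatorial optimization (CO) solver by bounding, in 1-Wasserstein distance, how far its smoothed cost distribution moves when the instance is perturbed. The existing certificates treat each cost threshold separately and can be too large by a factor arbitrarily close to two. We study the smallest valid certificate that depends only on the smoothed cost distribution. It is a supremum over all 1-Lipschitz statistics of the cost, and we bound the number of folds (changes of monotonicity) that these statistics need. For binary perturbations with flip probability $\beta\le1/3$, one fold suffices at every radius, which gives the optimal certificate in closed form. The threshold $1/3$ is sharp. For larger $\beta$, a number of folds depending only on $\beta$ is still exact. For Gaussian smoothing at any fixed radius, no finite number is exact, and $\Theta(\sqrt{\log(1/\varepsilon)})$ folds are necessary and sufficient for accuracy $\varepsilon$.

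## 1 INTRODUCTION

A few edits to a CO instance can markedly change the cost that a solver attains [8]. The recent work [1] gives guarantees against such edits. It runs the solver on randomly perturbed instances, forms the cumulative distribution function (CDF) $G$ of the cost, and bounds the 1-Wasserstein ($W_1$) distance by which an adversary can move $G$. Its two main theorems cover binary and real-valued perturbations.

Both theorems find the worst change of $G(r)$ at each threshold $r$ and integrate over $r$. In general no single solver realizes all of these changes, because the low-cost and high-cost tails compete for the same noise outcomes. The true worst case maximizes a convex function over all assignments of noise outcomes to costs. For a distribution with $k$ atoms, a direct computation examines $2^{k-1}$ sign patterns.

We show that an optimal pattern changes sign very rarely, and at most once for all binary smoothing parameters used in [1]. **Our contributions are:**

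1) Exact certification: For binary perturbations and $\beta\le1/3$, we give the optimal certificate as a one-parameter formula. We show that $1/3$ cannot be raised, and give an exact finite-parameter formula for every $\beta<1/2$.

2) Technical novelty: We prove a rule of signs that bounds the number of folds in terms of the likelihood ratio. A quantitative refinement shows that, under Gaussian smoothing, the worst-case error with $J$ folds is $e^{-\Theta(J^2)}$.

3) Practical consequences: The optimal certificate uses the same solver calls as [1] and is never larger. For fixed $\beta$, its binary version is computable from samples in polynomial time.

## 2 PRELIMINARIES AND RELATED WORK

The closest work is [1], whose setting we adopt. It builds on the infinitesimal $W_1$ guarantee of Yoon et al. [12]. We also use the tight CDF-based certificate for an expected score due to Kumar et al. [6]. Appendix A discusses further work.

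### 2.1 CO Problem Setting and Robustness Evaluation Metric

An instance has a perturbable constraint matrix $\boldsymbol H$, and the solver is evaluated by the cost of the solution it returns. The solver may be randomized. Since certification is solver-agnostic, we regard a solver as an arbitrary Markov kernel from matrices to real costs. We write $G_{\boldsymbol H}$ for the CDF of the cost on a noisy copy of $\boldsymbol H$. For the reference instance, put $G=G_{\boldsymbol H}$ and let $Y\sim G$.

### 2.2 Perturbation Models and Randomized Smoothing

In each model, $L$ denotes the likelihood ratio of the noise distributions under a perturbation of maximal size.

**Binary perturbation.** The adversary flips at most $m$ entries, where $m\ge1$ does not exceed the number of entries. The noise flips each entry independently with probability $\beta\in(0,1/2)$. With $\lambda=(1-\beta)/\beta$, we have $L=\lambda^{2K-m}$ for $K\sim\mathrm{Binomial}(m,\beta)$. We assume $\mathbb E|Y|<\infty$.

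**Tightness perturbation.** The adversary adds a vector of $\ell_2$ norm at most $\eta$, and the noise is $\mathcal N(0,\sigma^2I)$. With $a=\eta/\sigma>0$, we have $\log L\sim\mathcal N(-a^2/2,a^2)$. We assume $\mathbb E|Y|^p<\infty$ for some $p>1$.

Let $q$ be the quantile function of $L$, and set

$$h(v)=\int_{1-v}^1(q(t)-1)\,dt,\qquad B(v)=\max\{h(v),h(1-v)\}.\tag{1}$$

The function $h$ is concave and vanishes at $0$ and $1$. In the Gaussian case, $h(v)=\Phi(\Phi^{-1}(v)+a)-v$, where $\Phi$ is the standard normal CDF. Theorems 3.1 and 3.2 of [1] give, for a perturbed matrix $\boldsymbol H'$,

$$W_1(G_{\boldsymbol H},G_{\boldsymbol H'})\le U(G):=\int_{\mathbb R}B(G(r))\,dr.\tag{2}$$

Our moment assumptions are those under which [1] proves that $U(G)$ is finite.

## 3 METHODOLOGY

Sec. 3.1 expresses the optimal certificate as a variational problem. Sec. 3.2 analyzes that problem for the two perturbation models.

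### 3.1 The Optimal Certificate

Let $\mathcal W(G)$ be the supremum of $W_1(G_{\boldsymbol H},G_{\boldsymbol H'})$ over all admissible $\boldsymbol H'$ and all solvers with $G_{\boldsymbol H}=G$. By definition, it is the smallest valid certificate that depends only on $G$. For a random variable $X$, put

$$\rho(X)=\int_{\mathbb R}h(\Pr[X>s])\,ds.\tag{3}$$

The following starting point combines Kantorovich–Rubinstein duality [11] with the argument of [6].

**Proposition 3.1 (Variational Form).** *In both models,*

$$\mathcal W(G)=\sup_{\phi\ 1\text{-Lipschitz}}\rho(\phi(Y)),\qquad \tfrac12U(G)\le\mathcal W(G)\le U(G).\tag{4}$$

We say that $\phi$ has *at most $J$ folds* if $\mathbb R$ splits into $J+1$ intervals on each of which $\phi$ is monotone. Let $\mathcal W^{[J]}(G)$ be the supremum in Eq. 4 restricted to such $\phi$.

### 3.2 Optimal Certified Robustness of CO Solvers

For binary perturbations, define

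$$\nu=\#\{i:\ 1\le i\le m,\ \ i\equiv m\ (\mathrm{mod}\ 2),\ \ \lambda^i+\lambda^{-m}<2\}.$$

Then $\nu\le\lceil\log2/(2\log\lambda)\rceil$ for every $m$. Moreover, $\nu=0$ whenever $\beta\le1/3$ or $m\le2$.

**Theorem 3.2 (Optimal Guarantee against Binary Perturbation).**

*(a) If $\nu=0$, and in particular if $\beta\le1/3$, every admissible perturbation satisfies*

$$W_1(G_{\boldsymbol H},G_{\boldsymbol H'})\le\mathcal W(G)=\sup_{y\in\mathbb R}\int_0^\infty h\big(\Pr[\,|Y-y|>s\,]\big)\,ds.\tag{5}$$

*(b) For all $\beta$ and $m$, $\mathcal W(G)=\mathcal W^{[4\nu+1]}(G)$. If $G$ has finite support, an optimal $\phi$ has slopes $\pm1$ and at most $4\nu+1$ folds, all at atoms of $G$.*

*(c) There are $\beta>1/3$ arbitrarily close to $1/3$ for which the equality in Eq. 5 fails for some $m$ and some $G$ with four atoms.*

Thus, for $\beta\le1/3$, it suffices to certify the increase in the expected distance of the cost from a point. Gaussian smoothing has no such exact reduction, and the next theorem gives the rate at which finitely many folds approach the optimum.

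**Theorem 3.3 (Optimal Guarantee against Tightness Perturbation).** *For all $a>0$ and $p>1$, there are $c,C>0$ such that, for every integer $J\ge0$,*

$$e^{-C(J+1)^2}\le\sup_{G:\ \mathbb E|Y|^p\le1}\big(\mathcal W(G)-\mathcal W^{[J]}(G)\big)\le Ce^{-cJ^2}.\tag{6}$$

*The lower bound holds even with $|Y|\le1$. If $G$ is the empirical CDF of $k\ge2$ samples, then $\mathcal W(G)$ is attained by a function with slopes $\pm1$ and at most $C\sqrt{\log k}$ folds, all at sample points.*

The proofs are in Appendix B. Appendix C gives a finite-sample certificate.

## 4 WORKED EXAMPLE

Let the cost equal $r_0-1$, $r_0$, $r_0+1$ with probabilities $v$, $1-2v$, $v$. For $\beta\le1/3$,

$$U(G)=2B(v),\qquad\mathcal W(G)=\max\{h(2v),\ h(v)+h(1-v)\}.$$

Table 1: Certificates for $\beta=0.1$ and $v=0.028$, to three decimals.

| $m$ | Worst mean shift, $h(v)+h(1-v)$ | Optimal certificate, Eq. 5 | Certificate of [1] |
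|---|---|---|---|
| 1 | 0.249 | 0.448 | 0.448 |
| 2 | 0.828 | 0.828 | 1.600 |
| 3 | 0.972 | 0.972 | 1.888 |

The first row shows that the fold is needed. As $m\to\infty$, we have $h(v)\to1-v$ for every $v\in(0,1)$. Hence $U(G)/\mathcal W(G)\to2(1-v)$ for $v<1/2$, and the factor two in Eq. 4 is best possible.

## 5 CONCLUSION AND OUTLOOK

We obtained the optimal $W_1$ certificate for binary smoothing and the sharp order of the number of folds for Gaussian smoothing. Optimality is among certificates that use only $G$, so further knowledge of the problem or solver may give smaller bounds. The constants in Theorem 3.3 depend on $a$ and $p$ and are not made explicit. Whether the Gaussian certificate can be computed exactly in polynomial time remains open.

## A RELATED WORK

**Randomized smoothing.** Smoothing certificates originate in [5]. Tight Neyman–Pearson certificates for a single event are known for Gaussian noise [3] and discrete noise [7; 2]. CDF-based certificates for the mean of a fixed score appear in [6] and, for discrete noise, in [13]. In our notation they evaluate $\rho$ at a given statistic. Zhang and Frank [14] certify a smoothed mean using variance and gradient information.

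**Distributional certificates.** Yoon et al. [12] motivate $W_1$ by an adversary who chooses a Lipschitz statistic. Their bound and those of [1] are proved one threshold at a time. Our results concern the structure of the adversary's optimal statistic.

**Ordering zero-sum sequences.** Eq. 9 below asks for an ordering of a zero-sum family that makes its partial sums large. Stock size problems [10] ask for orderings that keep them small.

## B PROOF DETAILS OF THEORETICAL RESULTS

Put $Z=L-1$, so that $\mathbb EZ=0$ and $Z>-1$. In both models, $\pi:=\Pr[Z>0]<1/2$. We write $|A|$ for Lebesgue measure and ignore null sets.

### B.1 Proof of Proposition 3.1

By the Neyman–Pearson lemma, $\mathbb E[Z\mathbf 1_E]\le h(\Pr[E])$ for every event $E$. The likelihood ratio $L'$ of a smaller perturbation has the law of a conditional expectation of $L$, so $L'-1$ obeys the same bound. Hence, for 1-Lipschitz $\phi$,

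$$\int\phi\,d(G_{\boldsymbol H'}-G)=\mathbb E[\phi(Y)(L'-1)]=\int_{\mathbb R}\mathbb E\big[(L'-1)\mathbf 1\{\phi(Y)>s\}\big]ds\le\rho(\phi(Y)).$$

By Kantorovich–Rubinstein duality, $W_1$ is the supremum of the left side over such $\phi$.

Conversely, fix $\phi$ and a perturbation of maximal size. Breaking ties at random, a solver can compute from its noisy input a uniform variable $V$ with $L=q(V)$. Let it draw its cost from the law of $Y$ conditioned on $\phi(Y)$ being equal to its $V$-quantile. The smoothed CDF is then $G$, and the inequality above is an equality. This proves the formula in Eq. 4.

Eq. 2 gives $\mathcal W\le U$. Finally, $U\le\int h(1-G)+\int h(G)=\rho(Y)+\rho(-Y)\le2\mathcal W$. ∎

### B.2 Structure of a Worst-Case Solver

Realize $Y$ on $(0,1)$ as the left-continuous quantile function of $G$. An *arrangement* is a function $w$ on $(0,1)$ with the law of $Z$. The rearrangement inequality [4] says that

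$$\rho(X)=\max_w\int_0^1Xw\,du,\tag{7}$$

and that every maximizer is comonotone with $X$, meaning that $w(u)<w(u')$ implies $X(u)\le X(u')$.

By Eq. 7 and Hölder's inequality, $|\rho(\phi(Y))-\rho(\phi(Y'))|\le\|Z\|_{p'}\|Y-Y'\|_p$ for all 1-Lipschitz $\phi$. Here $p'$ is the conjugate exponent, and $p=1$ in the binary model. It therefore suffices to prove Theorem 3.2(a,b) and the upper bound in Eq. 6 for finitely supported $G$. We assume finite support from now on.

Let $D(u)=\int_0^uw$. Since $Y(u)\le r$ exactly when $u\le G(r)$, Fubini's theorem gives

$$\int_0^1\phi(Y)w\,du=-\int_{\mathbb R}\phi'(r)D(G(r))\,dr.\tag{8}$$

Consequently,

$$\mathcal W(G)=\sup_w\int_{\mathbb R}|D(G(r))|\,dr.\tag{9}$$

Both identities also hold for every $G$ with bounded support.

**Arms.** The supremum over $\phi$ is attained by compactness, so the supremum in Eq. 9 is attained. Take an optimal $w$ and sort it decreasingly on each interval where $Y$ is constant. Then $D$ is piecewise concave. So $[0,1]$ splits into finitely many intervals, with $D$ vanishing at their endpoints and keeping one weak sign on each. Sort $w$ decreasingly on those with $D\ge0$ and increasingly on the others. This does not decrease $|D|$. Call the resulting intervals *positive* and *negative arms*, respectively.

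Fix an optimal arrangement of this form with the fewest arms $I_j=[u_{j-1},u_j]$, $1\le j\le N$. Adjacent arms of the same sign could be merged by sorting, as could an arm with $w\equiv0$ and its neighbor. Hence the signs alternate and the heights $H_j=\max_{I_j}|D|$ are positive. Also $\sum_jH_j=\mathbb EZ_+\le1$.

Put $y_0=\min Y$, $y_N=\max Y$, and $y_j=Y(u_j)$ otherwise. Let $\phi$ have slope $-1$ on $(y_{j-1},y_j)$ if arm $j$ is positive, and slope $+1$ if it is negative. Extend $\phi$ linearly at both ends. By Eq. 8, $\phi$ is optimal. It has at most $N-1$ folds, all at atoms.

For $t\ge0$, define

$$f_j(t)=\max_{0\le s\le\min(t,|I_j|)}|D(u_{j-1}+s)|,\qquad g_j(t)=\max_{0\le s\le\min(t,|I_j|)}|D(u_j-s)|.$$

These functions are concave and nondecreasing, start at $0$, and reach $H_j$. For $j\in\{0,N+1\}$, set $H_j=f_j=g_j=0$.

**Lemma B.1 (Merging).** *If $N\ge2$, then $G$ takes a value in the interior of each arm $j$, and for some $t>0$ one of the following holds:*

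$$f_j(t)>H_{j-1}+\max\{g_j(t),f_{j+1}(t)\},\tag{L}$$
$$g_j(t)>H_{j+1}+\max\{f_j(t),g_{j-1}(t)\}.\tag{R}$$

*Proof.* Suppose arm $j$ is negative. The other case is symmetric. Sort $w$ decreasingly on the union $I$ of arm $j$ and its neighbors. On $I$, the new partial integral is the concave function

$$M(u)=\max\Big\{\int_Aw:\ A\subset I,\ |A|=u-\min I\Big\}.$$

On the neighbors, $M\ge D=|D|$. The new arrangement has fewer arms and so is not optimal. Therefore $M(u)<|D(u)|$ at some value $u$ of $G$, necessarily in the interior of $I_j$.

By concavity, $M$ is nondecreasing up to $u$ or nonincreasing from $u$ on. In the first case, $M(u)\ge\int_Aw$ for all $A\subset I$ with $|A|\le u-\min I$. Put $t=u-u_{j-1}$. Let $A$ consist of $\{w>0\}\cap I_{j-1}$ together with a final segment of $I_j$, or an initial segment of $I_{j+1}$, of length at most $t$. Then

$$f_j(t)\ge|D(u)|>M(u)\ge H_{j-1}+\max\{g_j(t),f_{j+1}(t)\},$$

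which is (L). The second case gives (R) by the reflection $Y\mapsto-Y$, $w(u)\mapsto w(1-u)$. This reflection reverses the order of the arms and exchanges $f$ and $g$. ∎

Assume $N\ge2$. Condition (L) implies $H_j>H_{j-1}$, and (R) implies $H_j>H_{j+1}$. So an arm satisfying (R) cannot be followed by one satisfying (L). Hence there is $n\in\{0,\dots,N\}$ such that **arms $1,\dots,n$ satisfy (L) and arms $n+1,\dots,N$ satisfy (R)**. By reflection, each statement about the first group has a counterpart for the second.

For $j\le n$, let $t_j$ witness (L), and put $t_0=0$. Since $f_j$ is constant beyond $|I_j|$, we may take $t_j\le|I_j|$. For $j\le n+1$, let $\tau_j=f_j'(t_{j-1}+)$. Condition (L) for arm $j-1$ gives $f_j(t_{j-1})\le H_{j-1}$, which is trivial for $j=1$. By concavity,

$$f_j(t)\le H_{j-1}+\tau_j\,(t-t_{j-1})_+\qquad(j\le n+1).\tag{10}$$

Comparing this with (L) shows that $t_j>t_{j-1}$. Since a concave function vanishing at $0$ satisfies $f(t)\ge tf'(t+)$, it also gives

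$$\tau_j\,(1-t_{j-1}/t_j)>\max\{\tau_{j+1},\ g_j'(t_j+)\}\qquad(j\le n).\tag{11}$$

### B.3 Proof of Theorem 3.2(a,b)

Suppose $N\ge2$ and $n\ge1$. By (L), $g_n(t_n)<H_n$, so $g_n'(t_n+)>0$. Eq. 11 yields

$$\tau_1>\tau_2>\dots>\tau_n>g_n'(t_n+)>0.$$

Each $\tau_j$ is the modulus of a value of $Z$ with the sign of arm $j$. The last term is the modulus of a value with sign opposite to that of arm $n$. We obtain the rule of signs: *$Z$ has $n+1$ nonzero values with alternating signs and strictly decreasing moduli.*

Negative values of $Z$ have modulus at most $1-\lambda^{-m}$. Exactly $\nu$ positive values are smaller than this. So the sequence has at most $\nu$ positive terms after its first term, and its length is at most $2\nu+2$. Thus $n\le2\nu+1$. By reflection, $N-n\le2\nu+1$. Hence $N-1\le4\nu+1$, which proves (b).

Now let $\nu=0$, so that $N\le2$. If $N=2$, then $n=1$, and the two-term sequence must begin with a positive value. So arm 1 is positive, and $\phi(r)=|r-y_1|$ up to a constant. If $N=1$, then $\phi$ agrees on the support with $|r-y_0|$ or $|r-y_N|$, up to a constant. Since $\rho$ ignores constants, (a) follows. ∎

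### B.4 Proof of the Upper Bounds in Theorem 3.3

We may assume $N\ge2$. Constants $c,C>0$ depend only on $a$, and in Step 5 also on $p$. The goal is

$$u_{n-r}\le Ce^{-cr^2}\qquad(0\le r<n).\tag{12}$$

We use three elementary facts.

**(F1)** Since $Z$ has a bounded density, $\int_A|w-x|\ge c|A|^2$ for every set $A$ and real $x$.

**(F2)** The function $q(v)=\exp(a\Phi^{-1}(v)-a^2/2)$ is concave on $[0,\Phi(-a)]$ and locally Lipschitz on $(0,1)$. Thus, for small $v$, we have $q(t+2v)-q(t)\le q(2v)+Cv\le Cq(v)$ whenever $t\le\Pr[Z\le1]$. So every subinterval of $[-1,1]$ of length $Cq(v)$ has $Z$-probability at least $2v$. Also $q(v)\le\exp(-a\sqrt{\log(1/v)})$ for small $v$.

**(F3)** For all small $x\ge0$ and all $v\le\pi$,

$$h(v+x)-h(x)\ge h(1-v)+cv.$$

For small $v$, this holds because $h'(0+)=\infty$ and $h(1-v)\le v$. For the remaining $v$, use continuity and the inequality $h(v)-h(1-v)=\Phi(z+a)+\Phi(z-a)-2\Phi(z)>0$, where $z=\Phi^{-1}(v)<0$.

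**Step 1: preliminary decay.** For $1\le j<n$, concavity and (L) give

$$H_j<f_{j+1}(t_{j+1})\le\frac{t_{j+1}}{t_j}f_{j+1}(t_j)<\frac{t_{j+1}}{t_j}(H_j-H_{j-1}).$$

So $t_j/t_{j+1}+H_{j-1}/H_j<1$, which implies $H_{j-1}t_j\le\frac14H_jt_{j+1}$. Hence $H_{j-1}t_j\le4^{j-n}$.

A negative arm $j\le n$ has $H_{j-1}<f_j(t_j)\le t_j$, because $w>-1$. One of any two consecutive arms is negative, so

$$H_{j-2}\le t_j\qquad(2\le j\le n).\tag{13}$$

Therefore $H_{j-2}^2\le4^{j-n}$, and $H_j\le2^{2+j-n}$ for all $j\le n$. Since $\sum_{r\ge0}\min(x,2^{2-r})\le7\sqrt x$, (F1) gives $cu_j^2\le2\sum_{i\le j}H_i\le14\sqrt{H_j}$. That is,

$$u_j\le CH_j^{1/4}\qquad(j\le n).\tag{14}$$

The same summation over both groups gives $\mathbb EZ_+\le14\sqrt{H_*}$, where $H_*=\max(H_n,H_{n+1})$ is the largest height. So $H_*\ge2\tau_*$ for a constant $\tau_*>0$.

One of the first two arms is negative, so $\tau_j\le1$ for $2\le j\le n+1$. Eq. 11 then gives

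$$t_{j-1}/t_j<1-\tau_{j+1}\qquad(2\le j\le n).\tag{15}$$

Fix a constant $\zeta\le\tau_*$ so small that, whenever $j\le n$ and $H_j\le\zeta$, the number $u_j$ is small enough for (F2) and (F3), and the length $Cq(u_j)$ in (F2) is at most $\tau_*/4$. Let $l\le n$ be the last index with $H_l\le\zeta$. Then $n-l\le C$, so we may assume $l$ is large. Eq. 10 gives $H_*\le H_l+\tau_{l+1}$. Thus

$$\tau_j\ge\tau_*\qquad(j\le l+1).$$

By Eq. 15, it remains to show that $\tau_{l-r}$ approaches $1$ exponentially in $r$.

**Step 2: the folds expand outward.** The function $X=\phi(Y)$ is comonotone with $w$. Add a constant to $\phi$ so that $X\ge0$ where $w>0$ and $X\le0$ where $w<0$. Put $v_j=|\phi(y_j)|$. Along a positive arm $j$, $\phi$ falls from $v_{j-1}$ to $-v_j$. Along a negative arm, it rises from $-v_{j-1}$ to $v_j$.

For $j\le l+1$, let $e_j$ be the value of $|X|$ just to the right of $u_{j-1}+t_{j-1}$. Then $e_j\le v_{j-1}$. For a positive arm, comonotonicity gives

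$$w>\tau_j\Rightarrow X\ge e_j,\qquad w<\tau_j\Rightarrow X\le e_j.\tag{16}$$

These implications hold throughout $(0,1)$. For a negative arm, they hold with $(-w,-X)$ in place of $(w,X)$. We claim that

$$e_{j+1}\le v_j\le\theta_je_j,\qquad\theta_j:=C\big(\tau_j-\tau_{j+1}+q(u_j)\big)\qquad(2\le j\le l).\tag{17}$$

Suppose arm $j$ is positive. For a negative arm, the same argument applies to $(-w,-\phi)$. Let $\omega=Cq(u_j)$ be the length from (F2), and put $\tau=\tau_{j+1}-\omega$. Define

$$S=\{w>0\}\cap(I_{j-1}\cup I_j),\qquad E=\{w>\tau\}\cap(u_{j-1}+t_{j-1},u_j).$$

Then $E\subset S$, $|E|>0$, and $w\le\tau_j$ on $E$. By (F2), there are sets $A,A'\subset(u_j,1)$ with $|A|=|S|$ and $|A'|=|E|$ such that $w\in(-\tau_{j+1},-\tau)$ on $A$ and $w\in(0,\omega)$ on $A'$.

Form a new arrangement $\tilde w$, with partial integral $\tilde D$, as follows. The set $S$ receives the values from $A$, the set $A'$ receives those from $E$, and $A$ receives those from $A'\cup(S\setminus E)$. Also change the slope of $\phi$ on $(y_{j-1},y_j)$ to $+1$. We compare the right side of Eq. 8 before and after these changes.

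- *For $r<y_{j-1}$.* Nothing changes before arm $j-1$. On that arm $-\tilde D\ge-D$, so there is no loss.

- *For $y_{j-1}\le r<y_j$.* With $u=G(r)$, we have $-\tilde D(u)\ge H_{j-1}+\tau|S\cap(u_{j-1},u)|$. Since $f_j(t_{j-1})\le H_{j-1}$, there is no loss when $u\le u_{j-1}+t_{j-1}$. For larger $u$, the loss is at most $\int_E(w-\tau)$. The corresponding $r$ fill an interval of length $e_j+v_j$.

- *For $r\ge y_j$.* By Fubini's theorem, the total change is $\int_{A\cup A'}(X+v_j)(\tilde w-w)$. We have $\tilde w\ge w$ on both sets. Moreover, $X\ge-e_{j+1}\ge-v_j$ on $A$ by Eq. 16, and $X\ge0$ on $A'$. So the gain is at least $v_j\int_E(w-\omega)$.

Optimality forces $v_j\int_E(w-\omega)\le(e_j+v_j)\int_E(w-\tau)$. Hence $v_j(\tau-\omega)\le e_j(\tau_j-\tau)$. Since $\tau-\omega\ge\tau_*/2$, Eq. 17 follows.

The differences $\tau_j-\tau_{j+1}$ telescope, and $\sum_{j\le l}q(u_j)\le C$ by Step 1 and (F2). Thus $\sum_{j=2}^l\theta_j\le C$. By the AM–GM inequality,

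$$\text{any product of }r\text{ of the }\theta_j\text{ with distinct indices is at most }(C/r)^r.\tag{18}$$

So there is a constant $r_1\ge3$ with

$$v_i\le e_k/2\qquad(k\ge2,\ \ k+r_1\le i\le l).\tag{19}$$

Also $e_k>0$ for $2\le k<l$, because Lemma B.1 gives $0<y_{k+1}-y_k=v_k+v_{k+1}\le Ce_k$.

**Step 3: the remaining arms put little mass far below zero.** Let $j\in\{l-1,l\}$ be the index of a negative arm. Sort $w$ increasingly on $(u_{j-1},1)$. There the new absolute partial integral is

$$M(u)=\max\Big\{-\int_Aw:\ A\subset(u_{j-1},1),\ |A|=u-u_{j-1}\Big\}.$$

Optimality gives

$$\int_{y_{j-1}}^{y_N}(M-|D|)(G(r))\,dr\le0.\tag{20}$$

On negative arms, $M\ge|D|$. Now let $i>j$ be a positive arm, let $r\in(y_{i-1},y_i)$, and put $u=G(r)$. We claim:

(i) If $\phi(r)\notin[-e_j,e_{j-1}]$, then $M(u)\ge D(u)$.

(ii) If $\phi(r)<-e_j$ and $i>l$, then $M(u)\ge D(u)+c(1-u)$.

First suppose $u$ is at or beyond the maximizer of $M$. Then $v:=1-u\le\pi$. Also $M(u)$ is the integral of the largest values of $w$ on $(u_{j-1},1)$ over measure $v$. So $M(u)\ge h(v+u_{j-1})-h(u_{j-1})$, while $D(u)\le h(1-v)$. Both claims follow from (F3).

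Otherwise, $M$ is increasing up to $u$. Applying (F1) to the sorted arrangement, every $A\subset(u_{j-1},1)$ with $d:=u-u_{j-1}-|A|\ge0$ satisfies

$$M(u)\ge-\int_Aw+cd^2.\tag{21}$$

By Cauchy–Schwarz, the set $\{w>0\}$ occupies measure at least $cH_k^2$ in any arm $k$. There are three cases.

- *$i\ge n+2$.* Let $A$ be the part of the tallest arm where $w<0$. That arm precedes arm $i$. Then $-\int_Aw=H_*\ge D(u)$ and $d\ge cH_*^2$, so Eq. 21 proves both claims.

- *$i\le n+1$ and $\phi(r)>e_{j-1}$.* By Eq. 16, $w\ge\tau_{j-1}>\tau_i$ on $(u_{i-1},u)$. Hence $u\le u_{i-1}+t_{i-1}$ and $D(u)\le H_{i-1}$. Apply Eq. 21 with $A=\{w<0\}\cap I_{i-1}$.

- *$i\le n+1$ and $\phi(r)<-e_j$.* By Eq. 16, $w\le-\tau_j$ on $(u,u_i)$. Let $P$ be the measure of $\{w>0\}\cap(u_{i-1}+t_{i-1},u_i)$. This set lies to the left of $u$, and on it $w\le\tau_j\le1$. By (F1), with $c\le1$,
$$H_i\le H_{i-1}+\tau_j(P-cP^2).$$
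Let $A$ be $\{w<0\}\cap I_{i-1}$ together with a subset of $(u,u_i)$ of measure $\min(P-cP^2,\,u_i-u)$. If this subset is all of $(u,u_i)$, it alone contributes $D(u)$ to $-\int_Aw$. Otherwise $-\int_Aw\ge H_i\ge D(u)$. Moreover,
$$d\ge cH_{i-1}^2+cP^2\ge c'\max(H_{i-1},H_i)^2.$$
For $l<i\le n+1$, this maximum is at least $\zeta$. Eq. 21 proves both claims.

For $s>0$, take the first positive arm $i>l$ with $v_i>s$. Let $r(s)\in(y_{i-1},y_i)$ solve $\phi(r(s))=-s$, and put $b(s)=1-G(r(s))$. If there is no such arm, put $b(s)=0$. The map $s\mapsto r(s)$ is increasing and piecewise a translation, so $b$ is nonincreasing.

By (i), the negative part of the integrand in Eq. 20 has integral at most $(e_{j-1}+e_j)\sum_iH_i\le e_{j-1}+e_j$. By (ii), its positive part has integral at least $c\int_{e_j}^\infty b$. Using $b\le1$ and Eq. 17, we conclude that

$$s\,b(s)\le\int_0^\infty b\le C(e_{j-1}+e_j)\le Ce_{l-2}.\tag{22}$$

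Now let $k$ be a negative arm with $2\le k\le l-r_1$. By Eq. 16, $\{w<-\tau_k\}\subset\{X<-e_k/2\}$. Each point of the latter set lies in an arm adjacent to a local minimum $y_i$ of $\phi$ with $v_i>e_k/2$. By Eq. 19, either $i<k+r_1$ or $i>l$. Points of the first kind lie in $(0,u_{k+r_1})$. Those of the second kind have measure at most $b(e_k/2)$. Eqs. 17 and 22 give

$$\Pr[Z<-\tau_k]\le u_{k+r_1}+C\prod_{i=k}^{l-3}\theta_i.\tag{23}$$

**Step 4: bootstrapping.** For $0\le r\le l-3$, let $\delta_r=\max\{1-\tau_{l-r},\,q(u_{l-r})\}$. This is nonincreasing in $r$. Note that $1-\tau_k=q(\Pr[Z<-\tau_k])$. For $r>r_1$, apply Eq. 23 to the negative arm among $l-r$ and $l-r+1$. This gives

$$\delta_r\le q(\xi_r)\ \text{ whenever }\xi_r<1,\qquad\xi_r:=u_{l-r+1+r_1}+C\prod_{i=l-r+1}^{l-3}\theta_i.\tag{24}$$

By Step 1 and Eq. 18, $\xi_r$ and $\delta_r$ tend to $0$ as $r$ grows, uniformly in $G$.

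For $2\le i<l-r$, Eqs. 15 and 17 give $t_{i-1}/t_i\le\delta_r$ and $\theta_i\le C\delta_r$. With Eq. 13, we obtain

$$H_i\le t_{i+2}\le\delta_r^{\,l-r-3-i}\qquad(1\le i\le l-r-3).\tag{25}$$

Choose a large constant $r_2$ with $\delta_{r_2}\le1/e$. For $r\ge r_2$ and $2r\le l-3$, Eqs. 14, 18 and 25 imply

$$\xi_{2r}\le C\delta_r^{(r-r_1-4)/4}+C(C\delta_r)^{r-1}\le\delta_r^{r/5}.$$

By Eq. 24 and (F2),

$$\log(1/\delta_{2r})\ge a\sqrt{(r/5)\log(1/\delta_r)}.$$

Put $c_0=\min(a^2/20,\,1/r_2)$. Induction gives $\delta_r\le e^{-c_0r}$ for all $r=2^ir_2\le l-3$.

For $4r_2\le r<l$, choose such a dyadic value $r'\in(r/4,r/2]$. Eq. 25 gives $H_{l-r}\le\delta_{r'}^{\,r-r'-3}\le e^{-cr^2}$. Since $n-l\le C$, Eq. 14 proves Eq. 12. By reflection, also $1-u_{n+r}\le Ce^{-cr^2}$ for $n+r\le N$.

**Step 5: removing the outer folds.** Let $\phi_r$ agree with $\phi$ on $[y_{n-r},y_{n+r}]$ and continue linearly outside, with indices truncated to $[0,N]$. It has at most $2r-1$ folds. The variables $\phi(Y)$ and $\phi_r(Y)$ differ on a set $T$ of measure at most $Ce^{-cr^2}$.

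For large $r$, the median $\mu=Y(1/2)$ lies in $[y_{n-r},y_{n+r}]$, so their difference is at most $2|Y-\mu|$. Also $|\mu|\le2\|Y\|_p$. Eq. 7 and Hölder's inequality give

$$\mathcal W(G)-\rho(\phi_r(Y))\le2\|Y-\mu\|_p\,\|Z\|_{2p'}\,|T|^{1/(2p')}\le C\|Y\|_p\,e^{-cr^2}.$$

Bounded $J$ are covered by $\mathcal W(G)\le\|Z\|_{p'}\|Y\|_p$. This proves the upper bound in Eq. 6.

For an empirical CDF of $k$ samples, Lemma B.1 gives $u_1>1/k$ and $1-u_{N-1}>1/k$. Eq. 12 and its reflection then give $N\le C\sqrt{\log k}$. ∎

### B.5 Proof of the Lower Bounds

Write $h_-(v)=h(1-v)$. Both $h$ and $h_-$ are concave and nondecreasing on $[0,\pi]$, and $h_-'\le1$. Eq. 3 becomes

$$\rho(X)=\int_0^\infty\Big(h(\Pr[X>s])+h_-(\Pr[X<-s])\Big)ds.\tag{26}$$

Take $0=x_0<\dots<x_k$, masses $p_1,\dots,p_k>0$, and $b_1\ge\dots\ge b_k>0$. Put $d_j=x_j-x_{j-1}$ and $P_j=\sum_{i\ge j}p_i$, with $P_{k+1}=0$. Define $Y\in[-x_k,x_k]$ by

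$$\Pr[Y=-x_j]=p_j,\qquad\Pr[Y>s]=b_j\quad(x_{j-1}\le s<x_j),$$

with the remaining mass at $0$. The right tail controls the benefit of sending a left atom upward. We use it to force alternating directions.

**Lemma B.2 (Forced Folds).** *Suppose that, for some $\gamma_1,\dots,\gamma_k\in(0,1]$, the following hold.*

1. *$b_1+P_1\le\pi$, $\ h'(b_k+)\le1$, and $h(b_k)\ge h(P_1)+h_-(b_1)$.*
2. *For all $j$ and all $z,z'\in[0,P_{j+1}]$,*
$$(-1)^{j+1}\Big(\big[h(b_j+z+p_j)-h(b_j+z)\big]-\big[h_-(z'+p_j)-h_-(z')\big]\Big)\ge\gamma_jp_j.$$
3. *For all $j$, $P_{j+1}\le\gamma_jp_j/8$ and $x_{j-1}\le\gamma_jd_j/12$.*

*If $\phi$ is 1-Lipschitz and $(-1)^{j+1}\big(\phi(-x_j)-\phi(-x_{j-1})\big)\le0$ for some $j$, then*

$$\rho(\phi(Y))\le\mathcal W(G)-\gamma_jp_jd_j/2.$$

*Proof.* Normalize $\phi(0)=0$. Let $z_\pm$ be the maximum of $\pm\phi$ on $[0,x_k]$, so that $z_++z_-\le x_k$. Replace $\phi$ by the identity on $[0,\infty)$. The first integrand in Eq. 26 never decreases, and it gains at least $h(b_k)-h(P_1)$ on $(z_+,x_k)$. By subadditivity, the second loses at most $h_-(b_1)$, and only on $(0,z_-)$. By condition 1, $\rho$ does not decrease.

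Now the mass above every level $s\in(0,x_k)$ is at least $b_k$. So moving the value of $\phi$ at a left atom of mass $p_i$ by a distance $d$, within $[-x_k,x_k]$, changes $\rho$ by at most $p_id$.

Hold all other values fixed, and let $V(z)$ be the value of $\rho$ when $\phi(-x_j)=(-1)^{j+1}z$, minus its value at $z=0$. On each side of $0$, $V$ grows with $|z|$ at a rate in $[0,p_j]$. For $x_{j-1}<|z|<x_j$, the atoms with index below $j$ do not affect this rate, so it is one of the two brackets in condition 2. Hence there are $0\le R^-<R^+\le p_j$, with $R^+-R^-=\gamma_jp_j$, such that in this range the rate is at least $R^+$ for $z>0$ and at most $R^-$ for $z<0$.

The current $z$ lies in $[-x_j,x_{j-1}]$, so $V(z)\le p_jx_{j-1}+R^-d_j$. Reset $\phi(-x_j)$ to $\phi(-x_{j-1})+(-1)^{j+1}d_j$. The new $z$ is at least $d_j-x_{j-1}$, so now $V(z)\ge R^+d_j-2p_jx_{j-1}$.

Finally, shift the values at $-x_i$ for $i>j$ by the same amount. This restores the Lipschitz condition and costs at most $2d_jP_{j+1}$. By condition 3, the net gain is at least

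$$\gamma_jp_jd_j-3p_jx_{j-1}-2d_jP_{j+1}\ge\gamma_jp_jd_j/2.\qquad∎$$

**Lower bound in Theorem 3.3.** Let $k=J+2$, and let $\Lambda$ be a large constant depending only on $a$. Set

$$p_j=\Phi(-\Lambda j),\qquad\epsilon_j=q(p_j)=e^{-a\Lambda j-a^2/2},\qquad\gamma_j=\epsilon_j/4,\qquad x_j=e^{\Lambda^2j^2}\quad(j\ge1).$$

For odd $j$, define $b_j=b_{j+1}$ by $h'(b_j)=1-\epsilon_j/8$. This sequence is nonincreasing.

As $\Lambda\to\infty$, uniformly in $k$, we have $P_1\to0$ and $b_j\to b:=\Pr[L>2]<\pi$. Since $h(b)>h_-(b)$, condition 1 holds. Condition 3 holds because $p_{j+1}/p_j$ and $x_{j-1}/x_j$ are at most $e^{-\Lambda^2j}$.

For condition 2, use $h_-'=1-q$, the bound $P_{j+1}\le p_j$, and concavity of $q$ near $0$. The second bracket divided by $p_j$ then lies in $[1-2\epsilon_j,\,1-\epsilon_j/2]$. The first bracket divided by $p_j$ lies in $[h'(b_j)-Cp_j,\,h'(b_j)]$. For odd $j$, it is at least $1-\epsilon_j/4$. For even $j$, it is at most $1-\epsilon_{j-1}/8\le1-3\epsilon_j$. So condition 2 holds.

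A function with at most $J$ folds cannot have $J+2$ consecutive increments of strictly alternating signs. Lemma B.2 therefore gives

$$\mathcal W(G)-\mathcal W^{[J]}(G)\ge\min_j\gamma_jp_jd_j/2\ge e^{-Ck^2}.$$

Dividing $Y$ by $x_k=e^{\Lambda^2k^2}$ makes $|Y|\le1$ and changes only the constant $C$. ∎

**Proof of Theorem 3.2(c).** For large odd $m$, choose $\lambda\in(1.9,2)$ with $2-\lambda=2\lambda^{-m}$, by the intermediate value theorem. As $m\to\infty$, we have $\lambda\to2$, so $\beta=1/(1+\lambda)$ tends to $1/3$ from above. Take

$$k=2,\quad b_1=b_2=\Pr[L>\lambda],\quad\gamma_1=\gamma_2=0.3\lambda^{-m},\quad p_1=2(1-\beta)^m,\quad p_2=\gamma_1p_1/8.$$

Choose $x_1=1$ and $x_2$ large, so that condition 3 holds.

We have $P_1\le3(2/3)^m$, whereas Stirling's formula gives $\Pr[L=\lambda]=(2\sqrt2/3+o(1))^m$. So $b_1+P_1\le\pi$, and $h$ has slope $\lambda-1=1-2\lambda^{-m}$ on $[b_1,b_1+P_1]$.

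The quantity $m^{-1}\log_2L$ tends in probability to $-1/3$ under the reference law and to $1/3$ under the law reweighted by $L$. Hence $h(b_1)\to1$ and $h_-(b_1)\le b_1\to0$. Also

$$h(P_1)\le2^{m/2}P_1+\mathbb E\big[L\mathbf 1\{L>2^{m/2}\}\big]\to0.$$

This proves condition 1 for large $m$.

The two smallest values of $L$ are $\lambda^{-m}$, with probability $p_1/2$, and $\lambda^{2-m}$, with probability at least $p_1/2$. For $j=1$, the second bracket in condition 2 divided by $p_1$ is therefore at most $1-\frac12(1+\lambda^2)\lambda^{-m}\le1-2.3\lambda^{-m}$. For $j=2$, the corresponding ratio equals $1-\lambda^{-m}$. In both cases the first bracket divided by $p_j$ is $1-2\lambda^{-m}$, so condition 2 holds.

No convex function satisfies $\phi(-x_1)>\max\{\phi(0),\phi(-x_2)\}$. By Lemma B.2, all functions $|\cdot-y|$ fall short of $\mathcal W(G)$ by a fixed positive amount. The distribution has four atoms, at $-x_2$, $-x_1$, $0$ and $x_2$. ∎

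## C FINITE-SAMPLE ESTIMATION OF CERTIFICATION BOUNDS

Suppose the cost lies in a known interval of length $R$. Let $\widehat G$ be the empirical CDF of $k$ independent smoothing samples, and put $\epsilon=\min\{1,\sqrt{\log(2/\delta)/(2k)}\}$. The Dvoretzky–Kiefer–Wolfowitz inequality [9] gives $\sup_r|\widehat G(r)-G(r)|\le\epsilon$ with probability at least $1-\delta$.

Every arrangement satisfies $|D(u)-D(u')|\le B(|u-u'|)$. On this event, Eq. 9 therefore yields

$$\big|\mathcal W(G)-\mathcal W(\widehat G)\big|\le R\max_{v\le\epsilon}B(v).\tag{27}$$

Adding the right side to $\mathcal W(\widehat G)$ gives a certificate with confidence $1-\delta$. It converges to the optimal certificate as $k\to\infty$.

Evaluating $\rho$ for one statistic takes one sort and $O(k)$ evaluations of $h$. To compute $\mathcal W(\widehat G)$, it suffices to examine $k$ statistics when $\nu=0$, $O(k^{4\nu+1})$ statistics for general binary smoothing, and $k^{O(\sqrt{\log k})}$ statistics for Gaussian smoothing at fixed $a$.
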